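# Exact Odds for Black Box and White Box Identification of Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bezem, Sloper and Langholm showed that no algorithm finds a grammar for a context-free language from membership queries and a bound on the size of some grammar. We extend their theorem, for every class of devices it covers, to algorithms that read the code of a decision procedure and toss coins. For context-free languages we then determine how likely such an algorithm can be to succeed. With $m$ candidate grammars the optimal probability is exactly $1/(1+\frac12+\dots+\frac1m)$. With a bound $k$ on grammar length it is $(1+o(1))/(k\ln k)$. Membership queries attain these values, and neither access to the code nor larger output grammars improve them. Finally, we show that the white box problem is solvable with precisely the oracles of PA degree.

## 1 Introduction

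Three lines of work bear on the problem of recovering a grammar from a membership test.

The first begins with Moore [18], who showed that a finite automaton can be reconstructed from its behaviour once its number of states is bounded. Bezem, Sloper and Langholm [3] studied this problem for larger classes. An algorithm works in the *black box* model if it can ask membership queries about the target language $L$. It works in the *white box* model if it receives a program deciding $L$. Their main negative result [3, Theorems 5 and 6] rules out deterministic black box identification under a size bound for every class of devices with decidable membership and undecidable equivalence. This includes context-free grammars (CFGs) and pushdown automata (PDAs). The proof uses the fact that the output depends only on $L$ and the bound, which fails for white box algorithms and for probabilistic ones. The white box result [3, Theorem 2] has no size bound.

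The second line compares programs with oracles. Freivalds and Wiehagen [9] studied learning in the limit with a bound on program size. Hoyrup and Rojas [14] proved that an oracle with such a bound is as good as a program for semi-deciding properties of an object and for computing single-valued functions of it. This does not settle our problem, since different programs for one language may lead to different grammars. Brattka [5, Proposition 18] showed that finding a program from an oracle and a size bound requires exactly the Halting Problem.

The third line is probabilistic inductive inference, surveyed in [1]. Freivalds [7] found that $2/3$ is the threshold above which a probabilistic learner making one conjecture can be made deterministic. Strategies with about $\ln m$ changes of mind among $m$ candidates are treated by Freivalds, Bārzdiņš and Podnieks [8]. The lower bounds in this line concern specially constructed classes and numberings of recursive functions.

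We consider four questions.

- **Q1** Does the negative result of [3] hold in the white box model?
- **Q2** Given $m$ CFGs, at least one of which generates $L$, with what probability can a CFG for $L$ be found?
- **Q3** What is this probability if we only know that $L$ has a CFG, or a PDA, of size at most $k$?
- **Q4** Which additional oracles allow a white box algorithm to find a CFG with certainty?

Section 2 answers Q1 with yes, for every success probability above $2/3$. Section 3 gives a black box algorithm for Q2 with success probability $1/h_m$, where $h_m=1+\frac12+\dots+\frac1m$. The difficulty in proving this optimal is that an algorithm need not return one of the candidates. It may combine them into a new grammar of any size. Section 4 overcomes this by constructing candidates such that *every* correct output can be effectively traced to a correct candidate. Section 5 derives the main results: the answer to Q2 is $1/h_m$, and the answer to Q3 is $(1+o(1))/(k\ln k)$ for CFGs and $\Theta(k^{-5})$ for the PDAs of [3]. Section 6 answers Q4.

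Throughout, $\Sigma$ is a fixed finite alphabet with at least two letters. (Over one letter, equivalence of CFGs is decidable.) Finite objects are identified with natural numbers, and $\phi_e$ is the $e$th partial recursive function. Following [3], $l$ is a *machine description* of $L$ if $\phi_l$ is total and decides $L$. A black box algorithm becomes a white box algorithm by answering its queries with $\phi_l$. We use the Recursion Theorem with parameters, which lets a uniformly defined program refer to its own index; see [19].

A *probabilistic algorithm* tosses fair coins. It *succeeds* if it halts with a device defining $L$, so divergence counts as failure. A *run* is a finite coin sequence on which it halts after using exactly those coins. A run of length $j$ has *weight* $2^{-j}$. The runs can be enumerated, and distinct runs are disjoint events. Optimal probabilities always refer to the worst case over the admissible inputs.

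## 2 Classes with undecidable equivalence

The following strengthens [3, Theorem 6] in three respects. The algorithm sees the code, it may fail, and it may answer in another formalism. The use of self-reference is in the tradition of [14], and the constant is Freivalds' [7].

**Theorem 1** *Let $\mathcal M$ and $\mathcal H$ be decidable classes of devices, each with uniformly decidable membership, and let $f:\mathcal M\to\mathbb N$ be computable. Suppose a probabilistic algorithm $\alpha$ has the following property: whenever $l$ is a machine description of $L(M)$, with $M\in\mathcal M$ and $f(M)\le k$, then $\alpha(l,k)$ returns a device in $\mathcal H$ for $L(M)$ with probability greater than $2/3$. Then language equivalence in $\mathcal M$ is decidable.*

**Proof.** Given $M_0,M_1\in\mathcal M$, put $k=\max(f(M_0),f(M_1))$. By *the search for $l$* we mean enumerating the runs of $\alpha(l,k)$ with output in $\mathcal H$ until their weight exceeds $2/3$.

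By the Recursion Theorem we can compute an index $l$ of the following program. On input $w$, if $M_0$ and $M_1$ agree on $w$, give their answer. Otherwise find the first word $z$ on which they differ, and carry out the search for $l$. If it ends, take the least $i$ such that the runs found whose output disagrees with $M_i$ on $z$ have weight greater than $1/3$. Such an $i$ exists because each output disagrees with one of the two devices on $z$. Now answer as $M_i$ does on $w$.

If $L(M_0)=L(M_1)$, then $l$ describes this language, so the search ends. If the languages differ and the search ends, then $l$ describes $L(M_i)$ and $\alpha(l,k)$ fails with probability greater than $1/3$, which is impossible. Hence the search ends exactly when the devices are equivalent. Inequivalence is semi-decidable too, so equivalence is decidable. $\square$

## 3 Topping-up algorithm

By [3, Theorem 7], a correct device can be selected from a finite list if equivalence is decidable. Without that assumption the following remains. The algorithm adapts the familiar strategy of staying uniformly distributed over the surviving candidates [4, 8].

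**Theorem 2** *Let $\mathcal M$ have uniformly decidable membership. There is a probabilistic black box algorithm which, given $M_1,\dots,M_m\in\mathcal M$ of which at least one defines $L$, returns an $M_i$ defining $L$ with probability $1/h_m$.*

**Proof.** Put $p=1/h_m$ and regard the coins as the binary digits of a real $\xi\in[0,1]$. To *allot* a rational amount to $i$ means to take the next unused subinterval of $[0,1]$ of that length, and to halt with output $M_i$ if it contains $\xi$. With probability 1 all these comparisons terminate.

1. Let $S=\{1,\dots,m\}$ and allot $p/m$ to each member.
2. Search for an $i\in S$ and a word on which $M_i$ and $L$ disagree. If they are found, let $j=|S|$, remove $i$ from $S$, and allot $p/(j(j-1))$ to each remaining member.
3. Repeat step 2.

The total allotted is at most $p+\sum_{j=2}^m p/j=1$, so the intervals fit. The sequence of intervals does not depend on $\xi$, and after each step every member of $S$ has received $p/|S|$ in all. Eventually $S$ consists of exactly the correct indices. Their intervals have total length $p$. $\square$

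For example, take $m=3$, so $p=6/11$. Each candidate first receives $2/11$. After one refutation the two survivors receive $1/11$ each. After a second, the last candidate receives the remaining $3/11$.

The case $m=2$ shows that the threshold in Theorem 1 is sharp. Let $M_{x,0}$ define $\{a^{x+1}\}$. Let $M_{x,1}$ define the same language with $b^{y+1}$ added if $\phi_x(x)$ halts in exactly $y$ steps. Equivalence of these devices is undecidable. Yet queries reveal $x$, and Theorem 2 then gives success probability $2/3$.

## 4 Context-free languages, tracing a grammar

In this section we work over the alphabet
$$\Gamma=\{\,0,\ 1,\ \#,\ \triangleright,\ \sqcup,\ [,\ ],\ ;,\ \mathtt x,\ \mathtt z,\ \mathtt s\,\}.$$

**Definition 3** *A* labelling *is a computable sequence $\Lambda_0,\Lambda_1,\dots$ of explicitly listed, pairwise disjoint, non-empty finite sets of binary words of length at least two. These words are the* labels. *For $u,v$ in the same $\Lambda_n$, write $u\approx_e v$ if $\phi_e(u,v)$ diverges. Call $e$* sound *if $\approx_e$ is an equivalence relation on each $\Lambda_n$.*

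**Theorem 4** *Fix a labelling. From $e$ one can compute a CFG $G_e$ with terminals $\Gamma\cup\{U\}$. From $e$, $n$ and any CFG $H$ over $\Gamma$ one can compute a label $\rho_e(n,H)\in\Lambda_n$. These have the following properties, where $L_{e,u}$ is obtained from $L(G_e)$ by substituting the label $u$ for $U$.*

1. *Substituting for $U$ any language $R\subseteq\{0,1\}^*$ that contains $u$ and no other label also gives $L_{e,u}$.*
2. *If $e$ is sound and $u\approx_e v$, then $L_{e,u}=L_{e,v}$.*
3. *If $e$ is sound, $v\in\Lambda_n$ and $L(H)=L_{e,v}$, then $\rho_e(n,H)\approx_e v$.*

Ianovski, Miller, Ng and Nies [15] represent such equivalence relations by equality of quadratic time functions. The point here is the way back, given by $\rho_e$.

The proof borrows several ideas. Invalid computations are from Hartmanis [13], and pumping with excluded positions is from Bader and Moura [2]. The fact that pumps cannot cross underlies the theory of bounded languages [10]. Hiding data so that only two entries can be inspected is suggested by zero-knowledge proofs [12], and the aim resembles traitor tracing [6].

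The plan is to hide a computation in a word so that a CFG can inspect two entries, but no more. Two entries suffice to detect an error in the computation. On error-free words, a correct grammar will be forced to inspect two entries that give away a label.

**The machine.** Let $u_1,\dots,u_N$ list $\Lambda_n$ lexicographically. The *directory* of $\Lambda_n$ is
$$D_n=\#u_1\#u_2\cdots\#u_N\#0\triangleright .$$
Put $d=|D_n|$ and number the letters of $D_n$ from the right, starting with 1. Let $\mathrm{pos}(u)$ be the number of the $\#$ immediately to the right of $u$. An *input for $n$* is the reversal of $D_n$ with each $\#$ replaced by $\#_0$ or $\#_1$. Its subscript at $\mathrm{pos}(u)$ is denoted $y_u$.

From $e$ compute a deterministic one-tape Turing machine $M_e$ accepting exactly the inputs, for any $n$, such that $\phi_e(u,v)$ converges whenever $y_u\ne y_v$. For sound $e$ this says that $y$ is constant on the classes of $\approx_e$. The blank is $\sqcup$. The machine starts in state $q_0$ on $\triangleright$. It never alters that letter, writes it elsewhere, or moves left from it. An accepting configuration is repeated forever.

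Let $\Theta$ be the set of contents of a tape square, that is, a tape letter possibly accompanied by a state. Let $F:\Theta^3\to\Theta$ give the next content of a square from its own content and those of its neighbours. We choose $F$ to ignore a neighbour unless the head is about to move from that neighbour onto the square. Identify $\Delta=\Theta^3\times\{0,1\}^2$ with a subset of $\{0,1\}^r$ for a suitable $r$.

**Definition 5** *A* cell *is a word $[\mathtt x^{a_1};\dots;\mathtt x^{a_r}]$ with all $a_i\ge1$, and $C$ is the set of cells. A word is* well formed *if it is*
$$P\;A_1\,\mathtt z^t\,B_1\;\mathtt z^t\mathtt s^W\;A_2\,\mathtt z^t\,B_2,$$
*where $A_1,B_1,A_2,B_2\in C^t$, $t>W$, and $P=p_W\cdots p_1\in\sqcup^*\#(\{0,1\}^*\#)^*0\triangleright$.*

*We call $A_\lambda$ and $B_\lambda$ the two* sides *of* layer *$\lambda$. A* block *is a maximal non-empty factor of letters $\mathtt x$. Its* address *is $(\lambda,i,b)$. Here $\lambda$ is its layer, the* column *$i$ is the number of its cell within its side, counted from the left, and $b$ is its place in that cell. Places are counted from the left in $A_\lambda$ and from the right in $B_\lambda$.*

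*The word* shows *the pair $T_1,T_2\in(\{0,1\}^r)^t$, where bit $b$ of $T_\lambda[i]$ is 1 exactly if the block with address $(\lambda,i,b)$ in $A_\lambda$ is longer than the one in $B_\lambda$.*

**Definition 6** *A sequence $T\in\Delta^t$ is a* tableau for $P$ *if $T[i]=(\theta_{i-1},\theta_i,\theta_{i+1},\kappa_i,\mu_i)$ for some $\theta_0,\dots,\theta_{t+1}\in\Theta$ and bits $\kappa_i,\mu_i$ such that:*

- (T1) *$\theta_0=\sqcup$ and $\theta_1=(q_0,\triangleright)$. For $2\le i\le W$ we have $\theta_i=p_i$, except that $\theta_i\in\{\#_0,\#_1\}$ when $p_i=\#$.*
- (T2) *$\theta_{i+W}=F(\theta_{i-1},\theta_i,\theta_{i+1})$ for $1\le i\le t-W$.*
- (T3) *If the tape letter of $\theta_{i+1}$ is $\triangleright$, then $\theta_i$ carries no state.*
- (T4) *$\kappa_1=0$, $\kappa_t=1$, and $\kappa_i<\kappa_{i+1}$ only if $\theta_i$ carries the accepting state.*
- (T5) *$\mu_i=\mu_{i+1}$ whenever $i\le W$ and $p_i\in\{0,1,\#\}$.*

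*A word is* valid *if it is well formed and shows $T,T$ for a tableau $T$ for its prefix $P$.*

**Lemma 7** *(a) If $T$ is a tableau for $P$, then $P=\sqcup^{W-d}D_n$ for some $n$, and $\theta_1\cdots\theta_d$ is an input for $n$ accepted by $M_e$.*

*(b) Let an accepted input for $n$ be given. For all sufficiently large $W\ge d+2$, and then all sufficiently large $t$, there is a tableau for $\sqcup^{W-d}D_n$ with this input in which $\kappa_i=0$ for $i\le W$, $\mu_1=1$, and $\mu_i=0$ for $i>1$.*

We call a tableau as in (b) *standard*.

**Proof.** (a) We claim that $\theta_1\cdots\theta_t$ is an initial part of the list of successive configurations of $M_e$, each cut to a row of $W$ squares. The first row is given by (T1). The induction step is (T2), and only the ends of a row need comment. At the left end, the spurious left neighbour carries no state, by (T3). At the right end, the spurious right neighbour is a $\triangleright$-square, which never sends the head left. The true right neighbour carries no state, since by (T3) the head has not visited square $W$ in any earlier row. So $F$ gives the correct content in both cases. By (T4) the machine accepts.

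(b) Take $W$ beyond every square visited, and list the configurations until acceptance has appeared in a row after the first. Let $\kappa$ change to 1 just after that occurrence of the accepting state. The list can be continued to any greater length. $\square$

Condition (T5) says exactly that $\mu_2=\dots=\mu_{d+1}$. In a tableau with directory $D_n$, define the *value* of $u\in\Lambda_n$ to be
$$y_u\oplus\mu_{\mathrm{pos}(u)}\oplus\mu_1 .$$

**Lemma 8** *One can compute $G_e$ so that $L_{e,u}$ consists of all words that are not valid, together with the valid words in whose directory $u$ is listed and has value 1. Moreover, parts 1 and 2 of Theorem 4 hold.*

**Proof.** We use three kinds of auxiliary languages.

For $\sigma\in\{0,1\}^r$, let $O_\sigma$ be the union of the sets $c\,C^i\,\mathtt z^{i+j+1}\,C^j\,c'$, over all $i,j\ge0$ and all cells $c,c'$ whose blocks compare according to $\sigma$, as in Definition 5. The $r$ comparisons are nested around the middle part, so $O_\sigma$ is context-free. In a well formed word, the factors in $O_\sigma$ are exactly those running from some column $a$ of $A_\lambda$ to the same column of $B_\lambda$, where $T_\lambda[a]=\sigma$.

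Let $J_0$, $J_1$ and $J_*$ be the unions of the sets $C^i\mathtt z^a\mathtt s^bC^j$, with $a,b\ge1$, subject to $i+j+1=a$, $i+j+1=a+1$ and $i+j+1=a+b$, respectively. One counter recognises each of them. A well formed word lies in $\Gamma^*O_\sigma J_0O_{\sigma'}\Gamma^*$ exactly if $T_1[i]=\sigma$ and $T_2[i]=\sigma'$ for some $i$. With $J_1$ the second condition becomes $T_2[i+1]=\sigma'$, and with $J_*$ it becomes $T_2[i+W]=\sigma'$.

Let $\Gamma_0=\{0,1,\#,\triangleright,\sqcup\}$ and $K=\bigcup_{i\ge0}\Gamma_0^iC^i$. For $p\in\Gamma_0$, replacing the initial $\Gamma^*$ above by $\Gamma^*pK$ adds the condition that $i\le W$ and $p_i=p$.

A word fails to be well formed if it has the wrong regular shape or violates a comparison between two counts. These words form a context-free language. A well formed word fails to be valid exactly if one of the following occurs.

- Some $T_1[i]$ differs from $T_2[i]$, lies outside $\Delta$, or violates (T3). This is detected with $J_0$.
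- Consecutive triples do not overlap correctly, or $\kappa$ increases where it may not. This is detected with $J_1$.
- (T2) fails. This is detected with $J_*$.
- (T1), (T5) or $\kappa_1=0$ fails. This is detected with $K$ and $J_1$, column 1 being the one with $p_i=\triangleright$.
- $\kappa_t=1$ fails. This is detected by a language $\Gamma^*O_\sigma$.

In each case we take the finite union over the offending $p,\sigma,\sigma'$. None of these languages contains a valid word. Thus the words that are not valid form a context-free language, effectively in $e$.

Let $G_e$ generate this language together with all the languages
$$\Gamma^*\,\#\,U\,\#\;K\,O_\sigma\;C^*\,\mathtt z^+\mathtt s^+\,O_{\sigma'}\,C^*$$
for which $\sigma,\sigma'\in\Delta$, the middle square of $\sigma$ is some $\#_y$, and the sum of $y$ and the $\mu$-bits of $\sigma$ and $\sigma'$ is odd. In a valid word, the binary word standing for $U$ must be a label $u$ of the directory. Then $\sigma=T[\mathrm{pos}(u)]$ and $\sigma'=T[1]$. This proves the description of $L_{e,u}$ and part 1.

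For part 2, a directory lists either both of $u,v$ or neither. If it lists both, their values agree by Lemma 7(a) and (T5). $\square$

**What a grammar can inspect.** Fix $e$, $n$ and $H$. Put $H$ in Chomsky normal form, ignoring the empty word. A word has *frame* $(W,t)$ if it is well formed with these parameters and $P=\sqcup^{W-d}D_n$. Words with the same frame differ only in their block lengths.

A pair $T_1,T_2$ determines a linear order $\prec$ on the blocks of a frame. Order the blocks lexicographically by address. Of two blocks with the same address, put the one in $A_\lambda$ last exactly if the corresponding bit is 1. A word whose block lengths increase strictly along $\prec$ shows $T_1,T_2$.

**Definition 9** *A* probe *is a tuple $\pi=(c_1,\sigma_1,c_2,\sigma_2)$, where $c_1,c_2\ge1$ and $\sigma_1,\sigma_2\in\{0,1\}^r$. A pair $T_1,T_2$* fits *$\pi$ if $T_1[c_1]=\sigma_1$ and $T_2[c_2]=\sigma_2$.*

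*Two blocks are* $\pi$-related *unless they lie on different sides of one layer $\lambda$, in columns that are both less than $c_\lambda$ or both greater than $c_\lambda$. Distinct related blocks with the same address lie in column $c_\lambda$, so all pairs fitting $\pi$ order related blocks in the same way. Write $\beta<_\pi\beta'$ if $\beta,\beta'$ are related and $\beta\prec\beta'$.*

*A* loop *in a derivation tree is a node together with a proper descendant carrying the same nonterminal. Its left and right* wings *are the two intervals of leaves below the upper node but not below the lower one. A loop* serves *a block $\beta$ if one wing is non-empty and lies in $\beta$, while the other is empty, lies in $\beta$, or lies in a block $\beta'$ with $\beta<_\pi\beta'$.*

*Let $Z_\pi$ be the set of $(W,t)$ such that $H$ has a derivation tree for a word of frame $(W,t)$ in which every block is served by a loop.*

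**Lemma 10** *Let $T_1,T_2$ have length $t$, and let $t>W\ge d$.*

*(a) If $(W,t)\in Z_\pi$ and $T_1,T_2$ fits $\pi$, then $L(H)$ contains a word of frame $(W,t)$ showing $T_1,T_2$.*

*(b) If $L(H)$ contains all words of frame $(W,t)$ showing $T_1,T_2$, then $(W,t)\in Z_\pi$ for some probe $\pi$ that this pair fits.*

*(c) A Presburger formula defining $Z_\pi$ can be computed from $e,n,H,\pi$.*

**Proof.** (a) Take a tree witnessing $(W,t)\in Z_\pi$. A loop serving $\beta$ gives a derivation $X\Rightarrow^*\mathtt x^aX\mathtt x^b$. Inserting a copy at its upper node lengthens just the blocks that contain its wings. Such insertions can be combined freely: if the first or last leaf below an original node lies in a block, it still lies in that block after any insertion.

Treat the blocks in the order $\prec$ determined by $T_1,T_2$. For each $\beta$, insert copies of its loop until $\beta$ is longer than all earlier blocks. No earlier block changes. The final word is in $L(H)$ and shows $T_1,T_2$.

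(b) Let $H$ have $q$ nonterminals. Choose the block lengths successively along $\prec$, giving $\beta$ the length $2^{(E+1)(q+1)}$. Here $E$ counts the letters that lie outside all blocks or in blocks before $\beta$; call these letters *excluded* for $\beta$. The lengths increase strictly, so the resulting word is in $L(H)$. Fix a derivation tree for it.

Given $\beta$, walk down from the root, always taking a child with the largest number of leaves in $\beta$. Call a node of this path a *fork* if the child not taken has a leaf in $\beta$. Call it *spoiled* if the child not taken has an excluded leaf. The number of leaves in $\beta$ drops only at forks, and there by at most half. So there are at least $(E+1)(q+1)$ forks.

At most $E$ nodes are spoiled. Deleting them leaves at most $E+1$ stretches of the path, which together contain at least $(E+1)q+1$ forks. One stretch therefore has two forks with the same nonterminal. The wings of this loop contain a leaf of $\beta$ and no excluded leaf. Hence each non-empty wing lies in a single block, which is $\beta$ or a later one, and some wing lies in $\beta$. Choose such a loop for every block.

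For each $\lambda$, consider the chosen loops with a non-empty left wing in $A_\lambda$, say in column $i$, and a non-empty right wing in $B_\lambda$, say in column $j$. No two of them have $i<i'$ and $j<j'$. Otherwise the intervals of leaves below their upper nodes would overlap without either containing the other. It follows that the intervals $[\min(i,j),\max(i,j)]$ meet pairwise, so they have a common point $c_\lambda$. If there are no such loops, take $c_\lambda=1$.

Put $\sigma_\lambda=T_\lambda[c_\lambda]$. For this probe, any two blocks joined by a chosen loop are related. Thus every block is served.

(c) Consider derivation trees with yield in the regular set
$$\sqcup^*D_n\,C^+\mathtt z^+C^+\mathtt z^+\mathtt s^+C^+\mathtt z^+C^+ .$$
Addresses and $<_\pi$ make sense for these words. For fixed $\pi$, the relation $<_\pi$ is first-order definable from the letters and the order of the leaves. Indeed, the layer, side and place of a block are definable, and columns on the same side are compared by position. Relatedness requires counting cells only up to the constant $c_\lambda+1$. So does comparing the columns of related blocks on different sides of a layer, because one of these columns is at most $c_\lambda$.

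Consequently, "every block is served by a loop" is expressible in monadic second-order logic on finite trees. By the theorem of Thatcher and Wright [21], such a sentence effectively defines a regular tree language. Its yields form a context-free language, again effectively. Use a finite transducer to mark each letter with the part of the word in which it occurs. By Parikh's theorem [20], the vectors of letter counts form an effectively semilinear, hence Presburger definable, set. Impose the linear conditions of Definition 5 and project onto $(W,t)$. $\square$

**Proof of Theorem 4.** It remains to define $\rho_e$ and prove part 3. Call $\pi$ *persistent* if there are infinitely many $W$ for which there are infinitely many $t$ with $(W,t)\in Z_\pi$. By Lemma 10(c) this is a sentence of Presburger arithmetic, so it is decidable; see [11].

The input for $n$ with all subscripts 0 is accepted. The first $d+1$ entries $\tau_1,\dots,\tau_{d+1}$ of its standard tableaux do not depend on $W$ or $t$, and can be computed. For $2\le c\le d+1$, the two *$c$-probes* are
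$$(1,\tau_1,c,\tau_c)\quad\text{and}\quad(c,\tau_c,1,\tau_1).$$
Labels have length at least two, so at most one label has its position in $\{c-1,c,c+1\}$. Let $u(c)$ be this label, or $u_1$ if there is none. Define $\rho_e(n,H)=u(c)$ for the least $c$ that has a persistent $c$-probe. If no such $c$ exists, put $\rho_e(n,H)=u_1$. This function is total and computable, whether or not $e$ is sound.

Now let $e$ be sound and $L(H)=L_{e,v}$ with $v\in\Lambda_n$.

*Some $c$-probe is persistent.* For large $W$, and then large $t$, let $T$ be a standard tableau for the all-zero input. In it $v$ has value 1. Lemmas 8 and 10(b) give a probe $\pi$ that $T,T$ fits, with $(W,t)\in Z_\pi$.

Obtain $T'$ from $T$ by flipping $\mu_1$, and $T''$ by flipping $\mu_2,\dots,\mu_{d+1}$. Both are tableaux in which $v$ has value 0. So $L(H)$ contains no word of this frame showing $T',T'$ or $T'',T''$. By Lemma 10(a), neither pair fits $\pi$. Thus one of $c_1,c_2$ is 1 and the other lies in $\{2,\dots,d+1\}$, which means that $\pi$ is a $c$-probe. There are only $2d$ such probes. Applying the pigeonhole principle to $t$ and then to $W$ shows that one is persistent.

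*If a $c$-probe $\pi$ is persistent, then $u(c)\approx_e v$.* Suppose not. Take the input with subscript 1 at the positions of the labels equivalent to $v$, and 0 elsewhere. It is accepted, and it has no subscript 1 at $c-1$, $c$ or $c+1$. By persistence and Lemma 7(b), it has a standard tableau $T$ with $(W,t)\in Z_\pi$. We have $T[1]=\tau_1$ and $T[c]=\tau_c$, so $T,T$ fits $\pi$. By Lemma 10(a), $L(H)$ contains a valid word showing $T,T$. But there $v$ has value $1\oplus0\oplus1=0$, contrary to Lemma 8. $\square$

To return to $\Sigma$, fix a morphism $g$ sending the letters of $\Gamma$ to distinct words in $\Sigma^4$. From now on $L_{e,u}$ stands for $g(L_{e,u})$. We apply $\rho_e$ to a CFG $H$ over $\Sigma$ by first computing a CFG for $g^{-1}(L(H))$. Since $g$ is injective, parts 2 and 3 of Theorem 4 remain true.

## 5 Context-free languages, optimal negative results

Tracing lets an adversary treat every output as a bet on one label, and then make the heaviest bet lose.

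**Lemma 11** *Fix a labelling and a probabilistic algorithm $\alpha$ with inputs $l,e,n$. There is a sound $e$ with the following property. For every $n$ there are $v\in\Lambda_n$ and a machine description $l$ of $L_{e,v}$ such that $\alpha(l,e,n)$ returns a CFG for $L_{e,v}$ with probability at most $1/h_{|\Lambda_n|}$.*

**Proof.** Put $N=|\Lambda_n|$ and $p=1/h_N$. Say that a run of $\alpha(l,e,n)$ *points to* $u$ if it returns a CFG $H$ with $\rho_e(n,H)=u$.

For arbitrary $l,e,n$, define a process $\Pi(l,e,n)$. It starts with $S=\Lambda_n$ and repeats the following round. Enumerate the runs pointing to members of $S$ until their weight exceeds $p$. Then remove from $S$ the first label whose runs found in this round have weight greater than $p/|S|$.

If all $N$ rounds ended, we would have disjoint runs of total weight greater than $p\,h_N=1$. So some round never ends. Its set $S_\infty$ is non-empty, and the runs pointing into $S_\infty$ have weight at most $p$.

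By the Recursion Theorem with parameters, there is a total recursive $l(e,n)$ indexing the following program. On input $w$, simulate $\Pi(l(e,n),e,n)$. At the start of each round, test whether all $L_{e,u}$ with $u\in S$ agree on $w$. If they do, halt with their answer.

By the Recursion Theorem again, there is an $e$ such that $\phi_e(u,v)$ converges exactly when $u,v$ are distinct members of some $\Lambda_n$ and $\Pi(l(e,n),e,n)$ removes at least one of them. The classes of $\approx_e$ on $\Lambda_n$ are then $S_\infty$ and singletons. So $e$ is sound.

Take $v\in S_\infty$. By part 2 of Theorem 4, program $l(e,n)$ halts at the start of the last round at the latest. Since $v$ always belongs to $S$, the program decides $L_{e,v}$. By part 3, every successful run points into $S_\infty$. $\square$

**Theorem 12** *For every $m\ge1$ and every probabilistic algorithm $\alpha$, there are CFGs $G_1,\dots,G_m$ and a machine description $l$ of one of their languages such that $\alpha(l,G_1,\dots,G_m)$ returns a CFG for that language with probability at most $1/h_m$. Hence the optimal probability in Q2 is exactly $1/h_m$, in both models.*

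**Proof.** Apply Lemma 11 to a labelling with $|\Lambda_n|=m$ for all $n$, supplying $\alpha$ with the grammars for $L_{e,u}$, $u\in\Lambda_n$. Theorem 2 attains the bound. $\square$

The algorithm of Section 3 may diverge when it fails, and this cannot be avoided. If $\alpha$ must halt with probability 1 on admissible inputs, the optimum drops to $1/m$, the probability of a blind guess. To see this, fix a rational $\varepsilon>0$ and change the process in Lemma 11. Wait for runs of total weight greater than $1-\varepsilon$, keep a label to which the least weight points, and remove all others. The wait ends, since otherwise all labels would be equivalent and the input would be admissible. The success probability is then at most $1/m+\varepsilon$.

We turn to Q3. The *length* of a CFG is the total number of symbols on both sides of its rules. Let $\langle k\rangle$ be the binary numeral of $k$ with each digit doubled, followed by $01$. These words form a prefix code.

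**Theorem 13** *(a) There is a probabilistic black box algorithm which, given $k$ such that $L$ has a CFG of length at most $k$, returns such a CFG with probability at least $(1-o(1))/(k\ln k)$.*

*(b) For every probabilistic algorithm $\alpha$ and all sufficiently large $k$, there are a language $L$ with a CFG of length at most $k$ and a machine description $l$ of $L$ such that $\alpha(l,k)$ returns a CFG for $L$, of any length, with probability at most $(1+o(1))/(k\ln k)$.*

**Proof.** (a) Name the nonterminals from $X_0,\dots,X_k$, with start symbol $X_0$. Write the rules consecutively, mark their left sides, and pad to length $k$. This gives a list of $m\le(2k+|\Sigma|+3)^k$ grammars covering all admissible languages. Apply Theorem 2, noting that $h_m\le1+\ln m\le k\ln k+O(k)$.

(b) For large $k$ put
$$b=\lfloor\log_2(k/\log_2k)\rfloor,\qquad j=k-\lceil7k/\log_2k\rceil,\qquad \Lambda_k=\langle k\rangle\{0,1\}^{bj}.$$
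For the finitely many other $k$ put $\Lambda_k=\{\langle k\rangle\}$. Apply Lemma 11 with $n=k$, and let $e$ be the resulting index.

Take the rules $X_\epsilon\to\epsilon$ and $X_{wa}\to X_wa$ for all binary words $wa$ of length at most $b$, where $a$ is a letter. Their total length is at most $6k/\log_2k$. Any $u\in\Lambda_k$ is then generated by one further rule
$$U\to\langle k\rangle X_{w_1}\cdots X_{w_j}.$$
Adding $G_e$ and rules for the morphism $g$ costs a constant independent of $k$. So $L_{e,u}$ has a CFG of length at most $k-k/\log_2k+O(\log k)$, which is at most $k$ for large $k$. Finally,
$$h_{|\Lambda_k|}\ge\ln|\Lambda_k|=bj\ln2=(1-o(1))\,k\ln k.\qquad\square$$

Theorem 5 of [3] concerns *restricted* PDAs, whose moves replace the top stack symbol by at most two symbols. Their *size* is the number of states plus the number of stack symbols. For this measure we determine the order of the optimal probability, though not its constant.

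**Theorem 14** *Under the promise that $L$ is accepted by a restricted PDA of size at most $k$, a probabilistic black box algorithm finds such a PDA with probability $\Omega(k^{-5})$. Every probabilistic white box algorithm has worst case success probability $O(k^{-5})$, even if it may return arbitrary PDAs.*

**Proof.** There are $O(k^5)$ possible transitions, hence $2^{O(k^5)}$ such PDAs up to renaming. Theorem 2 gives the first claim.

For the second, let $j=\lfloor k/c\rfloor$ for a constant $c$ chosen below. Code a tuple $(a_1,\dots,a_5)\in\{1,\dots,j\}^5$ as $1^{a_1}0\cdots1^{a_5}0$. For each set $Y$ of $\lfloor j^5/2\rfloor$ tuples, let $u_Y$ be $\langle k\rangle$ followed by the codes of the members of $Y$ in lexicographic order. These labels form $\Lambda_k$, so $\ln|\Lambda_k|=\Omega(k^5)$.

Let $R_Y$ consist of $\langle k\rangle$ followed by any sequence of codes of members of $Y$. Its only label is $u_Y$, because distinct sets of equal size do not contain each other.

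A restricted PDA can check one tuple as follows. It counts $a_1$ in its states and pushes a symbol $Z_{a_1}$. It then counts $a_2$, reaching a state $s_{a_2}$. There is an $\epsilon$-move
$$(s_{a_2},Z_{a_1})\longrightarrow(s'_{a_3},Z_{a_4}Z_{a_5})$$
exactly when $(a_1,\dots,a_5)\in Y$. After this move, the PDA checks the third number against its state, and the last two against the symbols it pops. Thus $g(R_Y)$ is read by a subroutine of size $O(j+\log k)$ that leaves the stack as it found it. The implied constant does not depend on $e$ or $Y$. Choose $c$ so that this size is at most $k/2+O(\log k)$.

Take a restricted top-down PDA for $G_e$, reading letters through $g$, and let it call this subroutine for $U$. By part 1 of Theorem 4 it accepts $L_{e,u_Y}$. For fixed $e$ and large $k$, its size is at most $k$. Now apply Lemma 11, converting the PDAs returned by the algorithm into CFGs. $\square$

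## 6 Identification with an additional oracle

Suppose a deterministic algorithm may also consult a fixed set $X$, and must find a CFG for $L$ given a bound on grammar length. In the black box model this is possible exactly when $X$ computes the Halting Problem. That follows by relativising [3, Theorems 6 and 7], since equivalence of CFGs is $\Pi^0_1$-complete.

The white box model has a different answer. A set $X$ has *PA degree* if every partial recursive $\{0,1\}$-valued function has a total $\{0,1\}$-valued extension computable from $X$. These degrees also arise in Kummer's work on teams of learners [17].

**Theorem 15** *The following are equivalent for $X\subseteq\mathbb N$.*

1. *$X$ has PA degree.*
2. *There is an algorithm with oracle $X$ which returns a CFG for $L$ whenever it is given a machine description $l$ of $L$ and a bound $k$ on the length of some CFG for $L$.*

*In that case the output can be required to have length at most $k$.*

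**Proof.** Assume 1. For finite sets $S_0,S_1$ of CFGs, let $\psi(l,S_0,S_1)$ search for an $i\in\{0,1\}$ such that each grammar in $S_{1-i}$ disagrees with $\phi_l$ on some word, and return the first $i$ found. Let $\psi^*$ be a total $\{0,1\}$-valued extension computable from $X$.

Suppose $S_0\cup S_1$ contains a grammar for $L$ and $\psi^*(l,S_0,S_1)=i$. Then $S_i$ contains such a grammar, since otherwise $\psi$ would return $1-i$. Repeatedly halving the list of CFGs of length at most $k$ therefore isolates a correct one.

Assume 2, with algorithm $\alpha^X$, and let $\psi$ be any partial recursive $\{0,1\}$-valued function. Put $\Lambda_n=\{\langle n\rangle0,\langle n\rangle1\}$. Choose a sound $e$ for which these two labels are inequivalent exactly when $\psi(n)$ converges.

Let $l_n$ index the following program. If $L_{e,\langle n\rangle0}$ and $L_{e,\langle n\rangle1}$ agree on the input, give their answer. Otherwise compute $\psi(n)$ and answer according to $L_{e,\langle n\rangle\psi(n)}$. By part 2 of Theorem 4 this program is total and decides one of the two languages. If $\psi(n)$ converges, it decides $L_{e,\langle n\rangle\psi(n)}$.

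Compute a bound $k_n$ on the lengths of the two grammars. The last bit of
$$\rho_e\bigl(n,\alpha^X(l_n,k_n)\bigr)$$
is a total $X$-computable function of $n$. By part 3 of Theorem 4 it extends $\psi$. $\square$

Some sets of PA degree do not compute the Halting Problem [16]. With such an oracle, white box identification of context-free languages under a size bound is possible, while black box identification is not.
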